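# Stable Principal Components without Eigengaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the first $k$ principal components of a covariance operator on a Hilbert space can be chosen stably, with no assumption on the gaps in its spectrum. The components are exactly orthonormal, each lies in a prescribed spectral window around its eigenvalue, and ties are broken by a random seed. For windows of fixed relative width, the best possible Lipschitz constant in Hilbert–Schmidt norm is of order $\sqrt{\log k}$, whatever the ambient dimension. The lower bound is topological and persists when the signs of the components are ignored. As a consequence, the minimax rate for estimating all the principal components in $\mathbb R^d$ from $n\ge d$ observations is $d\,n^{-1/2}\sqrt{\log(e+\min\{d,n/d\})}$.

## 1. Introduction

The output of a Principal Component Analysis (PCA) is an ordered list of orthonormal vectors, the leading eigenvectors of a covariance operator $\Sigma$. These vectors serve as coordinates for the data, so two samples from the same law should ideally produce nearly the same list. The eigenvalues have this kind of stability, by the Hoffman–Wielandt inequality. Perturbation bounds for eigenvectors, however, have an eigengap in the denominator and become empty when eigenvalues cluster (Davis, Kahan [6], Yu, Wang, Samworth [21], Tran, Vu [18]).

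The known remedies change the object to be estimated. Giulini [9] replaces the spectral projector with $f(\Sigma)$, where $f$ is a $1/L$-Lipschitz cut-off. She obtains dimension-free bounds in which the freely chosen resolution $L$ takes the place of the gap. Szwagier and Pennec [17] merge close eigenvalues and report subspaces. Gap-free results in numerical linear algebra control an approximation error or the distance to a spectral subspace (Allen-Zhu, Li [1], Drineas, Ipsen [7], Wang, Townsend [19]). Woodruff and Zhou [20] control the changes of a subspace along a data stream. None of these results compares the individual components computed from two different inputs.

We ask whether the gap can be traded for a resolution, as in [9], while keeping the components themselves. A deterministic choice cannot even be continuous. We therefore allow a random seed, shared between inputs, as in replicable learning (Impagliazzo, Lei, Pitassi, Sorrell [11]) and in Lipschitz algorithms (Kumabe, Yoshida [12]). Related selection problems for coordinates, where nothing rotates, are studied in [8] and [16].

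With a seed the answer is positive, and the price relative to a smooth cut-off is exactly a factor of order $\sqrt{\log k}$. Our main contribution is the lower bound, which shows that no method avoids this factor and leads to a logarithm in the minimax rate of PCA. We know of no earlier lower bound of this kind.

The construction rounds a family of smooth cut-offs to nested projectors, and then selects a frame between consecutive projectors. Its ingredients are Connes's random threshold [5] and the Gaussian range finder of Halko, Martinsson, Tropp [10], used as a smoothing device as in Carmon, Duchi, Sidford, Tian [3]. The lower bound is close in spirit to the non-existence of finite-energy frames for Chern insulators (Monaco, Panati, Pisante, Teufel [15]), and it borrows the graph projection of index theory. In our setting the parameter space has growing dimension, the frames may jump, and only a first moment is controlled.

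Section 2 states the perturbation bounds and Section 3 their statistical consequences. The proofs are in Section 4. Appendix A collects what we need about principal angles.

## 2. Choice of the eigenvectors

Let $\mathcal H$ be a real separable Hilbert space. We write $\|\cdot\|_\infty$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ for the eigenvalues of $A$. The letters $c,C$ denote positive absolute constants whose values may change, and
$$\ell(x)=\log(e+x).$$

### 2.1. Background

Let $A,B$ be compact self-adjoint operators with eigenpairs $(a_i,p_i)$ and $(b_j,q_j)$. The Hilbert–Schmidt stability of smooth cut-offs comes from the identity (see [9, Proposition 4.1])
$$\|f(A)-f(B)\|_2^2=\sum_{i,j}\big(f(a_i)-f(b_j)\big)^2\langle p_i,q_j\rangle^2. \tag{2.1}$$
It gives $\|f(A)-f(B)\|_2\le\|A-B\|_2/L$ when $f$ is $1/L$-Lipschitz. We look for its counterpart for eigenvectors.

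Fix a positive integer $k\le\dim\mathcal H$ and $L>0$. For $M\in\{1,2,\dots,\infty\}$, let $\mathcal A_M$ be the set of non-negative compact operators with
$$L\le\lambda_k(A)\le\lambda_1(A)\le ML,$$
and put $m=\min\{k,M\}$. In finite dimension the condition on $\lambda_k$ is no restriction, since $A$ can be replaced with $A+LI$.

A *rule* at resolution $L$ is a measurable function of $A$ and of a random seed, with values $U(A)=(u_1,\dots,u_k)\in\mathcal H^k$. We require that, for each $A$, almost surely:

- the vectors $u_1,\dots,u_k$ are orthonormal;
- $u_j$ lies in the spectral subspace of $A$ for the interval $[\lambda_j(A)-L,\lambda_j(A)+L]$.

In particular $u_j$ is a true eigenvector when $\lambda_j$ is more than $L$ away from the rest of the spectrum. We view $U(A)$ as an operator from $\mathbb R^k$ to $\mathcal H$. Besides $\|U-U'\|_2$, we use a distance that ignores signs,
$$\operatorname{dist}(U,U')=\Big(\sum_{j=1}^k\|u_ju_j^\top-u_j'u_j'^\top\|_2^2\Big)^{1/2}\le\sqrt2\,\|U-U'\|_2 .$$

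The seed is already needed in $\mathbb R^2$. Consider the matrices $3LI+\begin{pmatrix}x&y\\y&-x\end{pmatrix}$ with $x^2+y^2\le L^2$. Along the boundary of this disc the line of $u_1$ is prescribed and turns by an angle $\pi$, so it has no continuous extension to the disc.

### 2.2. Main results

In this section expectations are over the seed, which is the same for $A$ and $B$.

**Proposition 2.1 (Upper bound).** *There is a rule, depending only on $k$ and $L$, such that for all $M$, all $\delta>0$ and all $A,B\in\mathcal A_M$ with $\|A-B\|_2\le\delta L$,*
$$\mathbb E\|U(A)-U(B)\|_2\le C\,\delta\,\sqrt{m\;\ell\Big(\frac{k}{m+\delta^2}\Big)} .$$
*Moreover $\|AU(A)-U(A)\operatorname{diag}(\lambda_1(A),\dots,\lambda_k(A))\|_\infty\le L$ almost surely.*

The rule is constructed in Section 4.2. It uses one eigendecomposition, followed by linear systems and polar decompositions. The vectors are compared as they are, with no alignment of signs or labels.

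**Proposition 2.2 (Lower bound).** *Let $k\ge3$ and $0<\delta\le\sqrt k$. For every rule there are $A,B\in\mathcal A_3$, with the same eigenvalues and with $\|A-B\|_2\le\delta L$, such that*
$$\mathbb E\operatorname{dist}\big(U(A),U(B)\big)\ge c\,\delta\,\sqrt{\ell\Big(\frac{k}{1+\delta^2}\Big)} .$$

Section 4.3 contains the proof. For fixed finite $M\ge3$ the two propositions match at every scale $\delta\le\sqrt k$, for both distances. Larger scales are trivial, since $\|U-U'\|_2\le2\sqrt k$.

**Corollary 2.1.** *Let $k,M\ge3$. Let $\Lambda$ be the infimum of the constants for which some rule satisfies $\mathbb E\|U(A)-U(B)\|_2\le\Lambda\|A-B\|_2/L$ on $\mathcal A_M$. Then*
$$c\big(\sqrt{\log k}+\sqrt m\big)\le\Lambda\le C\sqrt{m\,\ell(k/m)} .$$

This is proved in Section 4.4. Thus $\Lambda$ is of order $\sqrt{\log k}$ for fixed finite $M$, and of order $\sqrt k$ for $M\ge k$. We do not determine its exact order between these two regimes.

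## 3. Stable PCA

Let $X\in\mathcal H$ be centered, with trace-class covariance operator $\Sigma$, and assume that
$$\mathbb E\langle X,u\rangle^4\le\kappa\,\langle\Sigma u,u\rangle^2,\qquad u\in\mathcal H .$$
We observe $n$ independent copies of $X$, independent of the seed. The target $U(\Sigma)$ is a system of principal components at resolution $L$, fixed by the seed before any data are seen.

**Proposition 3.1.** *Let $U$ be the rule of Proposition 2.1, let $\epsilon\in(0,1)$ and $n\ge C\log(e/\epsilon)$. There is an estimator $\widehat\Sigma$ such that, whenever $\Sigma\in\mathcal A_M$, with probability at least $1-\epsilon$ over the sample,*
$$\mathbb E_{\rm seed}\|U(\widehat\Sigma)-U(\Sigma)\|_2\le C\sqrt{m\,\ell(k/m)}\;\frac{\mathbf{Tr}(\Sigma)}{L}\sqrt{\frac{\kappa\log(e/\epsilon)}{n}} .$$

The proof is in Section 4.5. Two analysts with independent heavy-tailed samples and a common seed therefore obtain the same components, up to an error of order $n^{-1/2}$. This holds whatever the multiplicities of the eigenvalues.

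The logarithm also appears in the statistical problem itself. Take $\mathcal H=\mathbb R^d$ and $k=d$, and let $\mathcal P$ be the set of centered laws with $\|\Sigma\|_\infty\le1$ and $\kappa\le3$. Define
$$\mathcal R(n,d)=\inf_{U,\widehat U}\ \sup_{\mathrm P\in\mathcal P}\ \mathbb E\operatorname{dist}\big(\widehat U,U(\Sigma)\big).$$
The infimum runs over all rules $U$ at resolution $L$ on $\{0\le\Sigma\le I\}$ and over all estimators $\widehat U$, which may use the seed. The statistician may thus pick the target that is easiest to estimate.

**Proposition 3.2 (Minimax rate).** *For $0<L\le1/4$ and $n\ge d\ge3$,*
$$c\,\frac d{\sqrt n}\sqrt{\ell\big(\min\{d,n/d\}\big)}\ \le\ \mathcal R(n,d)\ \le\ \frac{C}{L^{3/2}}\,\frac d{\sqrt n}\sqrt{\ell\big(\min\{d,n/d\}\big)} .$$
*The same bounds hold for the loss $\|\widehat U-U(\Sigma)\|_2$. The lower bound already holds for Gaussian laws.*

We prove this in Section 4.6. The rate is sharp in $n$ and $d$, but we do not claim that the power of $L$ is optimal. In the same model, (2.1) shows that any $1/L$-Lipschitz cut-off of $\Sigma$ can be estimated at rate $d/(L\sqrt n)$. At fixed resolution, principal components are therefore strictly harder to estimate than smooth cut-offs.

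## 4. Proofs

We write $P_V$ for the orthogonal projector on $V$, $\operatorname{pol}(T)$ for the partial isometry in the polar decomposition of $T$, and $\|T\|_{(r)}$ for the sum of the $r$ largest singular values of $T$.

A standard Gaussian vector $g$ of $\mathcal H$ is a sequence of independent $\mathcal N(0,1)$ coordinates in a fixed orthonormal basis. For $F$ of finite rank, $Fg$ is an almost surely convergent series. The projection of $g$ on a finite-dimensional subspace is standard Gaussian in the usual sense.

### 4.1. Auxiliary results

We first round a smooth cut-off to a projector. Let $0\le F\le I$ have finite rank and eigenvalues $\mu_i$. Set
$$\nu(F)=\sum_i\min\{\mu_i,1-\mu_i\}^2,\qquad \tau(F)=\sum_i t(\mu_i),$$
where $t(x)=2x^2$ on $[0,1/2]$ and $t(x)=1-2(1-x)^2$ on $[1/2,1]$. Given independent standard Gaussian vectors $g_1,g_2,\dots$, let $P_K(F)$ be the projector on
$$\{x:\ (I-F)x\in\mathbf{span}(Fg_1,\dots,Fg_K)\}.$$
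This space contains $\mathbf{ker}(I-F)$ and is contained in $\mathbf{Im}(F)$.

**Lemma 4.1.** *Let $\mathcal H=\mathbb R^d$ and $\mathcal F_K=\{F:\ \nu(F)>50,\ |K-\tau(F)|<3\nu(F)/2\}$. For $F\in\mathcal F_K$,*
$$\mathbb E\|P_K(F)-F\|_2\le C\sqrt{\nu(F)}.$$
*If the segment $[F,F']$ lies in $\mathcal F_K$, then $\mathbb E\|P_K(F)-P_K(F')\|_2\le C\|F-F'\|_2$.*

*Proof.* Put $N_1=\#\{i:\mu_i\ge1/2\}$, $a=\sum_{\mu_i<1/2}\mu_i^2$ and $b=\sum_{\mu_i\ge1/2}(1-\mu_i)^2$. Then $\nu=a+b$ and
$$\dim\mathbf{ker}(I-F)\le N_1-4b=\tau-2\nu<K<\tau+2\nu=N_1+4a\le\operatorname{rk}F. \tag{4.1}$$
Assume first that $0<F<I$, and work in an eigenbasis of $F$. Let $G=[g_1,\dots,g_K]$, with rows $\gamma_i^\top$. Then $P=P_K(F)$ projects on $\mathbf{Im}(F(I-F)^{-1}G)$. With $Q=I-P$, we claim that
$$\mathbb E P_{jj}^2\le C\mu_j^4,\qquad \mathbb EQ_{jj}^2\le C(1-\mu_j)^4. \tag{4.2}$$
The projector $Q$ has the law of $P_{d-K}(I-F)$, and $I-F\in\mathcal F_{d-K}$. So it suffices to prove the first bound, and we may assume $\mu_j<1/2$.

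Let $w_i=\mu_i^2/(1-\mu_i)^2$ and $W=\sum_{i\ne j}w_i\gamma_i\gamma_i^\top$. Since $P_{jj}\le w_j\gamma_j^\top W^{-1}\gamma_j$, it remains to bound $\mathbb E(\mathbf{Tr}\,W^{-1})^2$ by a constant. This quantity is convex and non-increasing in the weights.

For $\mu_i<1/2$ we have $w_i\ge x_i/4$, where $x_i=4\mu_i^2\in[0,1]$. Decrease the $x_i$, $i\ne j$, until their sum is an integer $N_2\in[4a-2,4a]$. They then form a convex combination of zero-one vectors with $N_2$ ones. We may therefore assume that $W$ involves only $N=N_1+N_2$ rows, of which $N_2$ have weight $1/4$. For these $N$ rows,
$$N-K\ge\nu/2-2,\qquad\sum_i w_i^{-1}\le4b+4N_2\le16\nu .$$
Let $\Gamma$ be the $N\times K$ matrix they form and $\Gamma^+$ its pseudo-inverse. The Gauss–Markov theorem gives $\mathbf{Tr}\,W^{-1}\le\sum_iw_i^{-1}\|\Gamma^+e_i\|^2$. By rotation invariance, $\mathbb E\|\Gamma^+e_i\|^4\le3N^{-2}\mathbb E\|\Gamma^+\|_2^4$. Finally $\|\Gamma^+\|_2^2$ is a sum of $K$ inverse $\chi^2_{N-K+1}$ variables, each of $L^2$ norm at most $1/(N-K-3)\le C/\nu$. Minkowski's inequality now gives (4.2).

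The squared distance from $P$ to $\mathbf 1_{F\ge1/2}$ is $\sum_{\mu_j<1/2}P_{jj}+\sum_{\mu_j\ge1/2}Q_{jj}$. Hence (4.2) implies the first assertion.

The derivative of $P$ in a direction $\dot F$ is $Q\Xi P+P\Xi^\top Q$, where $\Xi=(I-F)^{-1}\dot FF^{-1}$. Split $\Xi$ into its diagonal part $\Xi_0$ and its off-diagonal part $\Xi_1$. We have
$$\|Q\Xi_0P\|_2^2=\frac12\sum_{i,j}(\Xi_{ii}-\Xi_{jj})^2P_{ij}^2\le2\sum_i\Xi_{ii}^2Q_{ii}P_{ii}.$$
The law of $P$ is invariant under conjugation by diagonal sign matrices. In the expansion of $\mathbb E\|Q\Xi_1P\|_2^2$, a product $\Xi_{ij}\Xi_{i'j'}$ therefore survives only if $\{i,j\}=\{i',j'\}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|Q\Xi_1P\|_2^2\le2\sum_{i\ne j}\Xi_{ij}^2\,\mathbb E[Q_{ii}P_{jj}].$$
Since $\Xi_{ij}=\dot F_{ij}/((1-\mu_i)\mu_j)$, (4.2) yields $\mathbb E\|\dot P\|_2^2\le C\|\dot F\|_2^2$. Integrating along the segment gives the second assertion.

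For general $F$, (4.1) shows that almost surely the map $(x,y)\mapsto(I-F)x-FGy$ is onto and $FG$ is injective. Hence $P_K$ is almost surely continuous at $F$. Apply the bounds to $\varepsilon I+(1-2\varepsilon)F$ and $\varepsilon I+(1-2\varepsilon)F'$, and let $\varepsilon\to0$. ∎

**Lemma 4.2.** *There is a random map $\mathsf P$ from finite-rank operators $0\le F\le I$ to orthogonal projectors such that*
$$\mathbf{ker}(I-F)\subset\mathbf{Im}\,\mathsf P(F)\subset\mathbf{Im}(F),\qquad\mathbb E\|\mathsf P(F)-\mathsf P(F')\|_2\le C\|F-F'\|_2 .$$

*Proof.* Let $\xi_1,\xi_2$ be uniform on $[0,1]$ and $\xi_3$ uniform on $[1/3,2/3]$, independent of each other and of the $g_i$. Let $s$ be the largest point of $\{0\}\cup2^{\xi_1+\mathbb Z}$ not exceeding $\nu(F)$.

- If $s<100$, put $\mathsf P(F)=\mathbf 1_{F>\xi_3}$.
- Otherwise take the largest point of $s(\xi_2+\mathbb Z)$ not exceeding $\tau(F)$, round it up to an integer $K$, and put $\mathsf P(F)=P_K(F)$. Note that $|K-\tau(F)|\le\nu(F)$.

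The inclusions are clear. In both cases
$$\mathbb E\big[\|\mathsf P(F)-F\|_2\,\big|\,\xi_1,\xi_2\big]\le C\sqrt{\nu(F)}. \tag{4.3}$$
To compare two operators we may work in the finite-dimensional sum of their ranges. By compactness of the segment joining them, it is enough to fix $F$ and to treat $F'$ with $\varepsilon=\|F-F'\|_2$ sufficiently small.

Consider first thresholding, for $\nu(F),\nu(F')\le201$. Let $c_{ij}$ be the inner products between the eigenvectors of $F$ and $F'$. By (2.1), $\|\mathbf 1_{F>\xi_3}-\mathbf 1_{F'>\xi_3}\|_2^2$ is the sum of the $c_{ij}^2$ over the pairs $(\mu_i,\mu_j')$ separated by $\xi_3$. The pairs with $|\mu_i-\mu'_j|\ge1/6$ contribute at most $36\varepsilon^2$. Any other pair that can be separated lies in $[1/6,5/6]^2$, and there are at most $C$ such pairs. Each adds at most $3|\mu_i-\mu_j'||c_{ij}|\le3\varepsilon$ to the expected norm, which is thus at most $C\varepsilon$. This settles the case $\nu(F)<100$.

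Now let $\nu=\nu(F)\ge100$. By the Hoffman–Wielandt inequality,
$$\big|\sqrt{\nu(F')}-\sqrt\nu\big|\le\varepsilon,\qquad|\tau(F')-\tau(F)|\le C\sqrt\nu\,\varepsilon .$$
So the parameters $s,K$ of $F$ and $F'$ differ with probability at most $C\varepsilon/\sqrt\nu$. By (4.3), this event contributes at most $C\varepsilon$. On its complement, either both operators are thresholded or Lemma 4.1 applies with a common $K$. ∎

We next choose frames. Let $G$ have $k$ independent standard Gaussian columns in $\mathcal H$. For a finite-dimensional subspace $V$ and a set $I\subset\{1,\dots,k\}$ with $|I|\le\dim V$, put
$$\mathsf U(V,I)=\operatorname{pol}(P_VGP_I),$$
where $P_I$ is the coordinate projector. The columns indexed by $I$ are almost surely orthonormal vectors of $V$, and the others vanish.

**Lemma 4.3.** *Let $|I|,|I'|\le\bar q$ and $\Delta=\|P_V-P_{V'}\|_2+|I\triangle I'|^{1/2}$. For every $\rho>0$,*
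$$\mathbb E\|\mathsf U(V,I)-\mathsf U(V',I')\|_2\le C\sqrt\rho+C\Delta\sqrt{\ell\big(\bar q/(1+\rho)\big)} .$$

*Proof.* We may assume $p=\dim V\le p'=\dim V'$ and $q=|I|\ge1$.

*Regularization.* The least singular value of a standard Gaussian $p\times q_0$ matrix, $q_0\le p$, is at most $y$ with probability at most
$$\big(ey\sqrt p/(p-q_0+1)\big)^{p-q_0+1}.$$
See [4] or [10, Proposition A.3]. For $q_0=1$ this follows from the usual $\chi^2$ bound. Let $Y$ be $q/\sqrt p$ times a standard Gaussian $p\times q$ matrix, with singular values $\sigma_1\le\dots\le\sigma_q$. Deleting $j-1$ columns and using $(p-q+j)/p\ge j/q$, we get
$$\mathbb P(\sigma_j\le y)\le(ey/j)^{\,j+p-q}. \tag{4.4}$$
In particular $\mathbb P(\sigma_j\le y)\le ey$. Also $\mathbb E\sigma_j^{-1}\le C$ if $j+p-q\ge2$, and $\mathbb E\sigma_j^{-2}\le C/j^2$ if $j+p-q\ge3$.

Let $\psi_\rho(x)=\frac2\pi\arctan(x/\rho)$ act on singular values, so that
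$$\psi_\rho(Y)=\frac2\pi\int_\rho^\infty Y(Y^\top Y+y^2)^{-1}\,dy. \tag{4.5}$$
Since $1-\psi_\rho(x)\le\min\{1,\rho/x\}$, (4.4) gives
$$\mathbb E\|\operatorname{pol}(Y)-\psi_\rho(Y)\|_2^2\le C\rho+\sum_{j\ge3}\min\{1,C\rho^2/j^2\}\le C\rho. \tag{4.6}$$

*Rotation.* Let $V''\subset V'$, the diagonal matrix of angles $\Theta$, and the isometries $W_s$ be as in Appendix A. Put $Y_s=\frac q{\sqrt p}W_s^\top G$, keeping the columns in $I$. Then $W_s\operatorname{pol}(Y_s)$ goes from $\mathsf U(V,I)$ to $\mathsf U(V'',I)$, and $\|W_1-W_0\|_2\le\|\Theta\|_2\le C\Delta$.

For each $s$, the matrix $Y_s$ has the law of $Y$, and $\dot Y_s=\frac q{\sqrt p}\Theta Z$ with $Z$ standard Gaussian and independent of $Y_s$. By rotation invariance, given $\sigma$, each entry of $\dot Y_s$ in the singular bases of $Y_s$ has second moment $q^2\|\Theta\|_2^2/p^2$.

In these bases the differential of $\psi_\rho$ multiplies diagonal entries by $\psi_\rho'(\sigma_j)$.It multiplies the symmetric and antisymmetric parts of the square block by $(\psi_\rho(\sigma_i)\mp\psi_\rho(\sigma_j))/(\sigma_i\mp\sigma_j)$, and the last $p-q$ rows by $\psi_\rho(\sigma_j)/\sigma_j$. For $i\le j$, concavity bounds all these factors by $2/\max\{\rho,\sigma_j\}$. Hence
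$$\mathbb E\Big[\big\|\tfrac d{ds}\psi_\rho(Y_s)\big\|_2^2\,\Big|\,\sigma\Big]\le C\Delta^2\Big[\psi_\rho'(\sigma_1)^2+\sum_{j\ge2}\frac j{\max\{\rho,\sigma_j\}^2}+\frac{q^2(p-q)}{p^2}\sum_j\sigma_j^{-2}\Big].$$
The square root of the last bracket has expectation at most $C\sqrt{\ell(q/(1+\rho))}$, for the following reasons.

- We have $\mathbb E\sigma_2^{-1}\le C$ and, since $\psi_\rho'$ is decreasing, $\mathbb E\psi_\rho'(\sigma_1)\le e\int_0^\infty\psi_\rho'=e$.
- The terms $j\ge3$ of the middle sum have total mean at most $\sum_{j\le q}\min\{j/\rho^2,C/j\}\le C\ell(q/(1+\rho))$.
- If $p-q\ge2$, the last term has mean $q(p-q)/(p(p-q-1))\le2$. If $p-q=1$, its square root has bounded mean by (4.4).

Together with (4.6), this proves the bound for $\mathsf U(V,I)-\mathsf U(V'',I)$.

*Change of rank.* Now put $Y=\frac q{\sqrt p}P_{V''}GP_I$ and $Y'=\frac q{\sqrt p}P_{V'}GP_{I'}$. Their difference has rank at most $r=p'-p+|I\triangle I'|\le\Delta^2$. If $r=0$ or $r>q/2$, their polar factors are trivially within $C\sqrt r$ of each other.

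Otherwise the two matrices have comparable dimensions, so (4.6) holds for both. We use it with $\rho_1=1+\rho\le\Delta^2+\rho$. The integrand in (4.5) is a block of the resolvent at $iy$ of $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. The integrands for $Y$ and $Y'$ therefore differ by an operator of rank at most $2r$. Its norm is at most $\min\{1/y,N/y^2\}$, where $N=\|Y\|_\infty+\|Y'\|_\infty$.

Thus $\psi_{\rho_1}(Y)-\psi_{\rho_1}(Y')$ has trace norm at most $Cr\,\ell(N/\rho_1)$ and operator norm at most $2$. As $\mathbb EN\le Cq$, its mean squared Hilbert–Schmidt norm is at most $Cr\,\ell(q/\rho_1)$. The lemma follows. ∎

### 4.2. Proof of Proposition 2.1

For $l\ge1$ define
$$f_l(x)=\min\{1,(2x/L-l)_+\},\qquad P_l=\mathsf P(f_l(A)).$$
The range of $P_l$ contains the spectral subspace of $[(l+1)L/2,\infty)$ and is contained in that of $(lL/2,\infty)$. Hence $P_1\ge P_2\ge\dots$, and $\operatorname{rk}P_1\ge k$. With $G$ independent of $\mathsf P$, set
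$$V_l=\mathbf{Im}(P_l-P_{l+1}),\quad I_l=\{j\le k:\ \operatorname{rk}P_{l+1}<j\le\operatorname{rk}P_l\},\quad U(A)=\sum_l\mathsf U(V_l,I_l).$$
The interval $J_l=(lL/2,\,lL/2+L)$ contains $\lambda_j(A)$ for $j\in I_l$, and its spectral subspace contains $V_l$. So $U$ is a rule.

On $\mathbf{Im}(P_1)$ the operator $A$ agrees with $\frac L2(I+\sum_lf_l(A))$. The latter is within $L/2$ of $\frac L2(I+\sum_lP_l)$ in operator norm, because the contractions $f_l(A)-P_l$ live on orthogonal subspaces. On $V_l$, the operator $\frac L2(I+\sum_lP_l)$ is multiplication by the midpoint of $J_l$. This proves the residual bound.

We mark with a prime the objects associated with $B$. Let $\delta_l=\|f_l(A)-f_l(B)\|_2$. Since $\sum_l|f_l(x)-f_l(y)|\le2|x-y|/L$, (2.1) gives $\sum_l\delta_l^2\le4\delta^2$. Since $|\operatorname{rk}P_l-\operatorname{rk}P_l'|\le\|P_l-P_l'\|_2^2$, Lemma 4.2 gives
$$\mathbb E\big[\|P_{V_l}-P_{V_l'}\|_2+|I_l\triangle I_l'|^{1/2}\big]\le C(\delta_l+\delta_{l+1}).$$
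Among the first $k$ eigenvalues of $A$ and the first $k$ of $B$, let $k_l$ be the number that lie in $J_l$. Then $\sum_lk_l\le4k$, and at most $4m$ of the $k_l$ are non-zero. Apply Lemma 4.3 conditionally on $\mathsf P$, with $\rho=\delta^2/m$. By the Cauchy–Schwarz inequality and the concavity of $\ell$,
$$\mathbb E\|U(A)-U(B)\|_2\le C\sum_{l:\,k_l>0}\Big[\sqrt\rho+(\delta_l+\delta_{l+1})\sqrt{\ell\Big(\frac{k_l}{1+\rho}\Big)}\Big]\le C\delta\sqrt{m\,\ell\Big(\frac k{m+\delta^2}\Big)}.\qquad∎$$

### 4.3. Proof of Proposition 2.2

A *splitting* is a measurable map that assigns to each $q$-dimensional subspace $V\subset\mathbb R^{3q}$ rank-one orthogonal projectors $\pi_1(V),\dots,\pi_q(V)$ with sum $P_V$. Let $\boldsymbol\pi(V)=[\pi_1(V),\dots,\pi_q(V)]$ be the corresponding block row matrix. With $R$ uniform on $O(3q)$, define
$$D(V,V')=\mathbb E\|\boldsymbol\pi(RV)-\boldsymbol\pi(RV')\|_2,\qquad D_r(V,V')=\mathbb E\|\boldsymbol\pi(RV)-\boldsymbol\pi(RV')\|_{(r)} .$$
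These are rotation-invariant pseudo-distances.

The key lemma says that rotations by angles of order $\sqrt{r/q}$ disrupt any splitting in about $r$ dimensions. Each dyadic value of $r$ will then contribute a fixed amount to the square of the Lipschitz constant.

**Lemma 4.4.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. For every splitting and every integer $1\le r\le c_0q$, there are subspaces $W,W'$ whose principal angles are all at most $C_0\sqrt{r/q}$ and for which $D_r(W,W')\ge c_0r$.*

*Proof.* Let $\eta=\sqrt{Kr/q}$. We will choose a large absolute constant $K$ first and a small $c_0$ afterwards, so that $\eta$ is small and $q$ is large.

*Step 1: smoothing.* For a $3q\times q$ matrix $Y$ of full rank, put
$$p_j(Y)=\operatorname{pol}(Y)^\top\pi_j(\mathbf{Im}\,Y)\operatorname{pol}(Y).$$
These are rank-one projectors of $\mathbb R^q$ with sum $I$, so $\mathbf p=[p_1,\dots,p_q]$ satisfies $\mathbf p\mathbf p^\top=I$. With $Z$ standard Gaussian, define $\bar p_j(Y)=\mathbb E_Z\,p_j(Y+\eta Z)$ for every $Y$, and $\bar{\mathbf p}=[\bar p_1,\dots,\bar p_q]$. The $\bar p_j$ are smooth and non-negative, have trace one, and sum to $I$. For $R\in O(q)$,
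$$\bar p_j(YR)=R^\top\bar p_j(Y)R,\qquad d\bar p_j[\dot Y]=\eta^{-1}\mathbb E_Z\big[\langle Z,\dot Y\rangle\,p_j(Y+\eta Z)\big]. \tag{4.7}$$

Let $\mu_j$ be the largest eigenvalue of $\bar p_j$ and $v_j$ a unit eigenvector for it. If $\mu_j\ge0.6$, it exceeds the other eigenvalues by at least $0.2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ below $0.8$ and to $1$ above $0.9$. Put $y_j=\chi(\mu_j)v_j$ and define the $q\times q$ contraction
$$S=[\bar p_1y_1,\dots,\bar p_qy_q]=\bar{\mathbf p}\operatorname{diag}(y_1,\dots,y_q),$$
where the last factor is block diagonal of size $q^2\times q$.

The matrix $S$ is defined up to the signs of its columns. Locally the signs can be chosen so that $y_j$ is a smooth function of $\bar p_j$, whose differential $y_j'$ is bounded by an absolute constant. By (4.7),
$$dS[\dot Y]=\eta^{-1}\mathbb E_Z\big[\langle Z,\dot Y\rangle\,\Xi\big],\qquad\Xi=\mathbf p\operatorname{diag}(y_j)+\bar{\mathbf p}\operatorname{diag}(y_j'[p_j]),\qquad\|\Xi\|_\infty\le C. \tag{4.8}$$
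Here $\mathbf p$ and $p_j$ are evaluated at $Y+\eta Z$.

Let $1-h(Y)$ be the $r$-th smallest singular value of $S$. Steps 2 to 4 show that, for $Y$ standard Gaussian,
$$\mathbb E\,h(Y)\ge1/40. \tag{4.9}$$

*Step 2: three slowly varying maps.* Write $|\nabla\Phi|$ for the Hilbert–Schmidt norm of the differential of a map $\Phi$. By (4.8), $h$ is $C/\eta$-Lipschitz. On the set $\{h<1/2\}$, fewer than $r$ singular values of $S$ are at most $1/2$. In particular fewer than $r$ columns of $S$ vanish there.

Fix a smooth $\chi_0$ equal to $0$ below $0.6$ and to $1$ above $0.8$, and put $b=(\chi_0(\mu_j))_{j\le q}$. Each $\mu_j$ is $1/\eta$-Lipschitz, and $\chi_0'(\mu_j)\ne0$ only for vanishing columns. Hence $|\nabla b|^2\le Cr/\eta^2$ on $\{h<1/2\}$.

Next fix a smooth odd function $\varphi$ equal to $\pi/2$ on $[1/2,\infty)$. Set
$$H=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad T=\big(\cos\varphi(H)+\sin\varphi(H)\big)\begin{pmatrix}I\\0\end{pmatrix}.$$
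The matrix $J$ commutes with even functions of $H$ and anticommutes with odd ones. Therefore
$$T^\top T=I,\qquad 2TT^\top=I-J+\sin2\varphi(H)+J\big(I+\cos2\varphi(H)\big).$$
The functions $\sin2\varphi$ and $1+\cos2\varphi$ vanish outside $(-1/2,1/2)$. The divided-difference formula for the derivative of a matrix function then gives
$$\|d(TT^\top)[\dot Y]\|_2\le C\,\big\|\mathbf 1_{|H|\le1/2}\;dH[\dot Y]\big\|_2 .$$
On $\{h<1/2\}$ the projector on the right has rank at most $2r$. The entries of $Z$ are orthonormal in $L^2$, so (4.8) and Bessel's inequality yield $|\nabla(TT^\top)|^2\le Cr/\eta^2$ there. These norms do not depend on the local choice of signs.

We have shown that
$$|\nabla h|^2+\mathbf 1_{h<1/2}\big(|\nabla b|^2+|\nabla(TT^\top)|^2\big)\le Cq/K\quad\text{almost everywhere.} \tag{4.10}$$

*Step 3: a random disc.* Let $Y$ be standard Gaussian. Let $w=(w_1,w_2)$ be an independent uniform orthonormal pair in $\mathbb R^q$, and $P_w$ the projector on its span. Put $\zeta_0=Yw_1+iYw_2$, and let $\zeta_1$ have the same law and be independent of everything else. On the hemisphere
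$$\mathbb D=\{(z,t)\in\mathbb C\times\mathbb R_+:\ |z|^2+t^2=1\},$$
whose points we label by $z$, define
$$\zeta_z^*=z\zeta_0+t\zeta_1,\qquad Y_z=Y(I-P_w)+(\operatorname{Re}\zeta^*_z)w_1^\top+(\operatorname{Im}\zeta^*_z)w_2^\top .$$
Each $Y_z$ is standard Gaussian and independent of $w$. On the boundary, $Y_z=YR_z$, where $R_z$ makes one full turn in the plane of $w$, starting from $R_1=I$.

The vector $-t\zeta_0+\bar z\zeta_1$ is independent of $\zeta^*_z$. The derivative of $Y_z$ along a unit tangent vector of $\mathbb D$ therefore has the form
$$\dot Y=a_1Y_z(w_1w_2^\top-w_2w_1^\top)+a_2(g_1w_1^\top+g_2w_2^\top),\qquad a_1^2+a_2^2=1,$$
where $g_1,g_2$ are independent standard Gaussian vectors, independent of $(Y_z,w)$. For any linear map $\mathcal L$ into a Euclidean space, possibly depending on $Y_z$, we claim that
$$\mathbb E\big[\|\mathcal L\dot Y\|^4\,\big|\,Y_z\big]^{1/4}\le C\Big(\frac{\|Y_z\|_\infty}q+\frac1{\sqrt q}\Big)\|\mathcal L\|_2. \tag{4.11}$$
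Indeed, take independent standard Gaussian vectors $\gamma_1,\gamma_2\in\mathbb R^q$. In law, $\gamma_1$ is $w_1$ times an independent positive scalar of mean at least $c\sqrt q$. Likewise $\gamma_1\gamma_2^\top-\gamma_2\gamma_1^\top$ is $w_1w_2^\top-w_2w_1^\top$ times an independent positive scalar of mean at least $cq$. Jensen's inequality thus reduces (4.11) to vector-valued Gaussian bilinear forms, whose $L^4$ and $L^2$ norms are comparable. It remains to note that
$$\mathbb E\|\mathcal L(g_1\gamma_1^\top)\|^2=\|\mathcal L\|_2^2,\qquad\mathbb E\|\mathcal L(Y_z\gamma_1\gamma_2^\top)\|^2\le\|Y_z\|_\infty^2\|\mathcal L\|_2^2,$$
conditionally on $Y_z$.

Combining (4.10), (4.11) and $\mathbb E\|Y_z\|_\infty^4\le Cq^2$, we obtain, for the gradients along $\mathbb D$,
$$\mathbb E\int_{\mathbb D}\Big[|\nabla_zh|^4+\mathbf 1_{h<1/2}\big(|\nabla_zb|^4+|\nabla_z(TT^\top)|^4\big)\Big]\le C/K^2. \tag{4.12}$$
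By Morrey's inequality there is an absolute $\varepsilon_0>0$ such that every Lipschitz map with $\int_{\mathbb D}|\nabla_z\Phi|^4\le\varepsilon_0$ has oscillation less than $1/4$. This holds for any Euclidean target, as one sees by composing with linear functionals. Fix $K$ so that the integral in (4.12) is at most $\varepsilon_0$ with probability at least $0.9$.

*Step 4: the obstruction.* Suppose that (4.9) fails. Then $h(Y)<1/4$ with probability at least $0.9$.

Let $N=\cos\varphi(\sqrt{SS^\top})$ be the upper block of $T$ at $Y$. It is a contraction independent of $w$, and its rank is less than $r$ when $h(Y)<1/2$. Hence
$$\mathbb P\big(h(Y)<1/2,\ \|NP_w\|_2^2\ge1/2\big)\le4r/q\le0.1 .$$
We can therefore fix an outcome for which $h(Y)<1/4$, $\|NP_w\|_2^2<1/2$, and the integral in (4.12) is at most $\varepsilon_0$.

For this outcome $h<1/2$ on all of $\mathbb D$, so the oscillation of $b$ is less than $1/4$. For each $j$, it follows that either $\mu_j<0.8$ everywhere on $\mathbb D$ or $\mu_j>0.6$ everywhere. In the first case the $j$-th column of $S$ vanishes identically. In the second case $v_j$ has a smooth determination, because $\mathbb D$ is simply connected.

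Thus $S_z$ and $T_z$ are globally defined and smooth on $\mathbb D$, and the oscillation of $T_zT_z^\top$ is less than $1/4$. Consequently $T_1^\top T_z$ is invertible for all $z$. Its restriction to the boundary is then a contractible loop in $GL_q(\mathbb R)$.

On the boundary, however, (4.7) and continuity give $S_z=R_z^\top S_1$. Hence $T_z=\operatorname{diag}(R_z^\top,I)\,T_1R_z$ and
$$T_1^\top T_z=\big(I+N(R_z^\top-I)N\big)R_z .$$
Since $\|N(R_z^\top-I)N\|_\infty\le2\|NP_w\|_2^2<1$, this loop is homotopic to $z\mapsto R_z$. A full turn in a plane is the non-trivial element of $\pi_1(SO(q))=\pi_1(GL_q^+(\mathbb R))$. This contradiction proves (4.9).

*Step 5: back to the splitting.* On $[0,1]$ we have $x-x^2\chi(x)^2\le10(x-x^2)$. Applying this to each $\bar p_j$ and summing gives
$$0\le I-SS^\top\le10\,(I-\bar{\mathbf p}\bar{\mathbf p}^\top).$$
Let $Y'=Y+\eta Z'$ and $Y''=Y+\eta Z''$, with $Z',Z''$ independent standard Gaussian matrices. Since $\mathbf p(Y')\mathbf p(Y')^\top=I$,
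$$r\,h(Y)\le\|I-SS^\top\|_{(r)}\le20\,\|\mathbf p(Y')-\bar{\mathbf p}(Y)\|_{(r)} .$$
By (4.9) and Jensen's inequality, $\mathbb E\|\mathbf p(Y')-\mathbf p(Y'')\|_{(r)}\ge r/800$.

Except with probability $Ce^{-cq}$, all singular values of $Y'$ and $Y''$ exceed $\sqrt q/2$, and $\|Y'-Y''\|_\infty\le C\eta\sqrt q$. On matrices whose singular values are all at least $\sigma$, the polar factor is $3/\sigma$-Lipschitz in operator norm [13]. So the event
$$\mathcal G=\{\|\operatorname{pol}(Y')-\operatorname{pol}(Y'')\|_\infty\le C\eta\}$$
has probability at least $1-Ce^{-cq}$. On $\mathcal G$, the principal angles between $W=\mathbf{Im}\,Y'$ and $W'=\mathbf{Im}\,Y''$ are at most $C\eta$, and
$$\|\mathbf p(Y')-\mathbf p(Y'')\|_{(r)}\le\|\boldsymbol\pi(W)-\boldsymbol\pi(W')\|_{(r)}+Cr\eta .$$
The law of $(Y',Y'')$ and the event $\mathcal G$ are invariant under $O(3q)$. Hence, for $c_0$ small enough,
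$$\mathbb E\big[\mathbf 1_{\mathcal G}\,D_r(W,W')\big]\ge r\big(1/800-C\eta-Ce^{-cq}\big)\ge r/1600 .$$
Some outcome in $\mathcal G$ gives the required pair. ∎

We now add up the scales.

**Lemma 4.5.** *Let $\alpha,\beta\in(0,1]$. If at least $\beta q$ of the principal angles between $V$ and $V'$ are at least $\alpha$, then for every splitting*
$$D(V,V')\ge c\,\beta\,\alpha\sqrt{q\;\ell\big(q/(1+\alpha^2q)\big)} .$$

*Proof.* Let $1+\alpha^2q\le r\le c_0q$. By Lemma A.1, the subspaces of Lemma 4.4 can be joined in at most $C\sqrt{r/q}/(\alpha\beta)$ steps, each congruent to $(V,V')$. The triangle inequality gives
$$D_r(V,V')\ge c\beta\alpha\sqrt{qr}.$$
Let $s_j$ be the expected $j$-th largest singular value of $\boldsymbol\pi(RV)-\boldsymbol\pi(RV')$, so that $D_r(V,V')=s_1+\dots+s_r$. By Jensen's and Hardy's inequalities,
$$D(V,V')^2\ge\sum_js_j^2\ge\frac14\sum_r\frac{D_r(V,V')^2}{r^2}\ge c\beta^2\alpha^2q\sum_{1+\alpha^2q\le r\le c_0q}\frac1r .$$
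This proves the lemma when $q/(1+\alpha^2q)$ exceeds a large constant. Otherwise it suffices to apply, to each rotated pair, the bound
$$\|\boldsymbol\pi(V)-\boldsymbol\pi(V')\|_2^2\ge\|(I-P_{V'})\boldsymbol\pi(V)\|_2^2=\|(I-P_{V'})P_V\|_2^2\ge\beta q\sin^2\alpha.\qquad∎$$

To prove Proposition 2.2, let $q=\lfloor k/3\rfloor$ and embed $\mathbb R^{3q}\subset\mathbb R^k\subset\mathcal H$. Put
$$A_V=L\,(P_{\mathbb R^k}+2P_V)\in\mathcal A_3 .$$
The first $q$ vectors of $U(A_V)$ span $V$ almost surely. By Fubini's theorem, almost every seed thus defines a splitting, up to a null set of subspaces.

Take $V,V'$ with all principal angles equal to $\alpha=\delta/(3\sqrt q)\le1$. Then $\|A_{RV}-A_{RV'}\|_2\le\delta L$ for every $R\in O(3q)$. Lemma 4.5 gives the claimed bound on average over the seed and $R$, and hence for some fixed $R$. ∎

### 4.4. Proof of Corollary 2.1

Only the bound $\Lambda\ge c\sqrt m$ remains, and we may assume that $m$ is large. Consider a rule with constant $\Lambda$. Take $p=\lfloor m/4\rfloor$ orthogonal planes $E_i\subset\mathbb R^k$, and let $v_i$ be the unit vector of angle $\theta_i$ in $E_i$. For $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^p$, with its normalized measure, set
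$$A_\theta=L\Big(P_{\mathbb R^k}+\sum_{i=1}^p\big[4(i-1)P_{E_i}+2v_iv_i^\top\big]\Big)\in\mathcal A_M .$$
For the eigenvalue $(4i-1)L$ the rule must return $s_i(\theta)v_i$, with $s_i=\pm1$. The sign $s_i$ changes when $\pi$ is added to $\theta_i$. Also
$$\mathbb E\|s(\theta)-s(\theta')\|\le(3\Lambda+1)\|\theta-\theta'\|.$$
By Fatou's lemma, $s$ almost surely has bounded variation. It takes finitely many values, so its derivative is a measure of the form $aN^\top d\mu$ carried by its jump set, where $a$ is the jump and $N$ a unit normal [2, Chapters 3–4].

The variation of $s_i$ in the $i$-th direction is at least $2/\pi$. Hence
$$\int\|a\|\,d\mu\ge\sum_i\int|a_iN_i|\,d\mu\ge2p/\pi .$$
On the other hand, for every $\xi\in\{\pm1\}^p$, Fatou's lemma gives $\mathbb E\int\|a\|\,|\langle N,\xi\rangle|\,d\mu\le(3\Lambda+1)\sqrt p$. Averaging over $\xi$ and using Khintchine's inequality, we get $3\Lambda+1\ge c\sqrt p$. ∎

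### 4.5. Proof of Proposition 3.1

By Minkowski's inequality, $\mathbb E\|X\|^4\le\kappa\mathbf{Tr}(\Sigma)^2$. For a Hilbert-valued variable $Z$ and $n\ge C\log(e/\epsilon)$, Minsker's geometric median of means [14] is within $C\sqrt{\mathbb E\|Z\|^2\log(e/\epsilon)/n}$ of $\mathbb EZ$ with probability at least $1-\epsilon$. Applied to $Z=XX^\top$ in Hilbert–Schmidt norm, it gives a non-negative finite-rank estimator of $\Sigma$.

Clip its first $k$ eigenvalues to $[L,ML]$ and the others to $[0,ML]$, and call the result $\widehat\Sigma\in\mathcal A_M$. By the Hoffman–Wielandt inequality, clipping at most doubles the error. Now apply Proposition 2.1 conditionally on the sample. ∎

### 4.6. Proof of Proposition 3.2

*Upper bound.* Let $\widehat\Sigma$ be the Hilbert–Schmidt projection of the empirical second-moment matrix on $\{0\le A\le I\}$. Then $\mathbb E\|\widehat\Sigma-\Sigma\|_2^2\le3d^2/n$. Apply Proposition 2.1 to $\Sigma+LI$ and $\widehat\Sigma+LI$, with
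$$M=\lceil1+1/L\rceil,\qquad\delta=\|\widehat\Sigma-\Sigma\|_2/L+d/\sqrt n .$$
Since $d/(m+\delta^2)\le\min\{d,n/d\}$, taking expectations gives the bound.

*Lower bound.* Let $q=\lfloor d/3\rfloor$. There is a finite set $\mathcal S$ of $2q\times q$ contractions such that
$$\log|\mathcal S|\ge\max\{\log16,cq^2\},\qquad\|S-S'\|_2^2\ge cq\quad\text{for }S\ne S'.$$
For large $q$, rescale a maximal packing, at Hamming distance $q^2/2$, of the sign matrices of norm at most $C\sqrt q$. These form at least half of all sign matrices, while a Hamming ball of that radius has relative size at most $e^{-q^2/4}$. For bounded $q$, take sixteen multiples of a fixed matrix.

Let $\alpha=c_1\sqrt{q/n}$ with $c_1\le1$, and let $V_S\subset\mathbb R^{3q}\subset\mathbb R^d$ be the graph of $\alpha S$. The sines of the principal angles between $V_S$ and $V_{S'}$ are the singular values of
$$(I+\alpha^2S'S'^\top)^{-1/2}\,\alpha(S-S')\,(I+\alpha^2S^\top S)^{-1/2}.$$
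Since $\|S-S'\|_\infty\le2$, at least $cq$ of these angles exceed $c\alpha$ whenever $S\ne S'$.

Draw $S\in\mathcal S$ and $R\in O(3q)$ uniformly and independently. Draw $n$ vectors from $\mathcal N(0,(I+P_{V_S})/2)$ and rotate them by $R$ to obtain the sample. Its covariance is $\Sigma_{R,S}=(I+P_{RV_S})/2$, and its law belongs to $\mathcal P$. The first $q$ vectors of $U(\Sigma_{R,S})$ span $RV_S$.

Let $S'$ be a fresh draw from the posterior of $S$ given the unrotated vectors. Then $(S,S')$ is independent of $R$ and of the seed. The Kullback–Leibler divergences between the laws of the unrotated samples are at most $Cn\alpha^2q=Cc_1^2q^2$. For $c_1$ small, Fano's inequality therefore gives $\mathbb P(S\ne S')\ge1/2$.

Given the sample, $R$ and the seed, $S$ and $S'$ have the same law. By the triangle inequality and Lemma 4.5,
$$2\,\mathbb E\operatorname{dist}\big(\widehat U,U(\Sigma_{R,S})\big)\ge\mathbb E\operatorname{dist}\big(U(\Sigma_{R,S}),U(\Sigma_{R,S'})\big)\ge c\,\alpha\sqrt{q\,\ell\big(q/(1+\alpha^2q)\big)} .$$
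Substituting the value of $\alpha$ gives the result. ∎

## Appendix A: Principal angles

We recall Jordan's description of two subspaces; see also [9, Appendix A]. Let $\dim V=p\le p'=\dim V'<\infty$. There are an orthonormal basis $(v_i)$ of $V$, angles $\theta_i\in[0,\pi/2]$ and, for $\theta_i>0$, orthonormal vectors $v_i^\perp\perp V$ with the following property. The isometries
$$W_s:\ e_i\mapsto\cos(s\theta_i)\,v_i+\sin(s\theta_i)\,v_i^\perp,\qquad0\le s\le1,$$
satisfy $\mathbf{Im}\,W_0=V$ and $\mathbf{Im}\,W_1=V''\subset V'$, and $V'\ominus V''$ is orthogonal to $V$. With $\Theta=\operatorname{diag}(\theta_i)$,
$$\|P_V-P_{V'}\|_2^2=2\|\sin\Theta\|_2^2+p'-p .$$
Two pairs of $q$-dimensional subspaces of $\mathbb R^{3q}$ are *congruent*, that is, related by an element of $O(3q)$, exactly when they have the same principal angles.

**Lemma A.1.** *Let $V,V',W,W'$ be $q$-dimensional subspaces of $\mathbb R^{3q}$. Assume that at least $\beta q$ of the angles of $(V,V')$ are at least $\alpha>0$, and that all the angles of $(W,W')$ are at most $\gamma$. Then $W$ can be joined to $W'$ by a chain of at most $2\lceil1/\beta\rceil\lceil\gamma/\alpha\rceil$ steps, each congruent to $(V,V')$.*

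*Proof.* Split $\mathbb R^{3q}$ into $q$ orthogonal three-dimensional spaces, each containing a principal line of $W$ and the matching line of $W'$. Two lines of $\mathbb R^3$ at an angle at most $\theta\le\pi/2$ admit a third line at angle exactly $\theta$ from both. One finds it by moving from their bisector towards their common normal.

Assign the angles of $(V,V')$ to the $q$ spaces in any order. In two steps congruent to $(V,V')$, we can then move any chosen $\lceil\beta q\rceil$ lines by arbitrary angles up to $\alpha$, while returning the other lines to their positions. Divide the lines into at most $\lceil1/\beta\rceil$ groups of at most this size, and move each group $\lceil\gamma/\alpha\rceil$ times. ∎
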